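# The Exchange Rate between Rank and Hidden Size in Second-order RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A CPRNN is a second-order recurrent network (2RNN) whose weight tensor is stored as a CP decomposition of rank $R$. Its expressivity has been studied through exact realization, which does not say how many hidden units make up for missing rank once a small error is allowed. We determine this number up to a constant factor in the exponent. For almost every ReLU 2RNN with hidden size and input dimension $n$, and every $R$ up to a small multiple of $n^2$, the smallest rank-$R$ CPRNN that approximates it within $\varepsilon$ has hidden size $(1/\varepsilon)^{\Theta(n^2/(n+R))}$ as $\varepsilon\to0$. A similar law holds when the target is itself a CPRNN. The upper bound holds for every 2RNN and comes from an interference alignment scheme on the digits of the hidden state. The lower bound allows arbitrary weights and already applies at inverse-polynomial accuracy. It implies that RNNs, MIRNNs and LSTMs can need $P^{\Omega(\sqrt P)}$ parameters to approximate a CPRNN with $P$ parameters.

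## 1. Introduction

Second-order RNNs add a bilinear function of the state and the input to the usual recurrence. The tensor of this bilinear map is large, and Sutskever et al. (2011) proposed to factorize it. Lizaire et al. (2024) identified the factorization as a CP decomposition, named the model CPRNN, and asked how its rank and hidden size jointly control its capacity. They proved inclusions between the resulting function classes. They also found experimentally that CPRNNs beat RNNs, 2RNNs and multiplicative integration RNNs (MIRNNs) at equal parameter count.

A strict inclusion does not measure a gap, since a function outside a class may be very close to it. Lizaire et al. left the comparison in terms of approximation to future work. Three questions arise:

- How many hidden units does a CPRNN of rank $R$ need to approximate a 2RNN?
- Does rank keep helping far above the dimensions of the target, where matrix rank no longer explains its role?
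- Can the advantage of CPRNNs at a fixed parameter budget be proved?

For almost every ReLU 2RNN with hidden size and input dimension $n$, we obtain the following answer to the first two questions. Here $n$ is large and $c>0$ is an absolute constant.

| Rank of the approximating CPRNN | Hidden size needed for error $\varepsilon\to0$ |
|---|---|
| $0\le R\le n$ | $(1/\varepsilon)^{\Theta(n)}$ |
| $n\le R\le cn^2$ | $(1/\varepsilon)^{\Theta(n^2/R)}$ |
| $R\ge cn^2$ | $(1/\varepsilon)^{O(1)}$ |

In the middle range, the relevant resource is therefore the *product* of the rank and the logarithm of the hidden size. One might have expected an additive law. The obvious use of rank $mn$ is to treat $m$ coordinates of the state exactly and to tabulate the others, which lowers the exponent from about $n$ to about $n-m$. We show that the same rank lowers it to about $n/m$, for every tensor, and that this is generically optimal up to a constant.

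**Summary of contributions.** Theorem 1 is the upper bound. Theorem 2 shows that any small approximating network yields a low-rank approximation of part of the target's tensor. Theorem 3 combines them into the law above, for 2RNN targets and for CPRNN targets of any rank. Theorem 4 gives the lower bound at inverse-polynomial accuracy, and Corollary 5 compares architectures by parameter count.

**Related work.** The hierarchies of Lizaire et al. (2024) were extended to deep networks by Lizaire et al. (2026), again for exact realization. Arefin et al. (2026) relate the width of gated feedforward blocks to tensor rank and border rank. Our almost-everywhere statements follow the model of Cohen et al. (2016).

The closest lower bounds are those of Amsel et al. (2024), who show that attention heads of rank below the embedding dimension can be exponentially inefficient. They build on the fact that random features approximate a single neuron poorly (Yehudai and Shamir, 2019). Those arguments exploit that each head sees a low-dimensional projection. In our main range, the second-order term sees the whole input and the obstruction is the CP rank itself. We avoid weight bounds by using band-limited input densities, an idea of Eldan and Shamir (2016). Fixing a most frequent message, as we do in Theorem 2, is a standard step in communication complexity.

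The upper bound borrows three ideas. Tabulating states with threshold units goes back to Minsky (1967). Boxes of monomials that are nearly invariant under multiplication are the basis of interference alignment (Cadambe and Jafar, 2008; Motahari et al., 2014). The factor $1/m$ was suggested by the optimal repair of storage codes (Tamo et al., 2017). Those repair schemes decode digit by digit, which a CP term cannot do. Our use of formal derivatives makes the decoder linear over $\mathbb R$.

## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\times_i$ for contraction with a vector along mode $i$, $\odot$ for the entrywise product and $\circ$ for the outer product. Norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\gamma,C_\gamma$ depend only on $\gamma$.

### 2.2 CP decomposition

For matrices $\mathbf A,\mathbf B,\mathbf C$ with $R$ columns, $[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_r\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$. The CP rank of a tensor is the least $R$ for which it has this form. Its *mode-1 rank* is the rank of the map $\mathbf h\mapsto\mathcal T\times_1\mathbf h$.

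Let $\mathcal S(R,j)$ be the set of sums of a tensor of CP rank at most $R$ and a tensor of mode-1 rank at most $j$. For $\mathcal T\in\mathbb R^{n\times d\times n}$ and $Q\subseteq[n]$, let $\mathcal T_Q$ consist of the slices $\mathcal T_{::k}$ with $k\in Q$, and put
$$\Delta(Q,R,j)=\operatorname{dist}\big(\mathcal T_Q,\mathcal S(R,j)\big).$$

A *Gaussian tensor of rank $\rho$* is $[\![\mathbf A,\mathbf B,\mathbf C]\!]$, where the factors are $n\times\rho$ with independent standard normal entries. By convention, $\rho=\infty$ means that the tensor itself has independent standard normal entries.

### 2.3 Models

**Definition 1 (2RNN, CPRNN).** A 2RNN of hidden size $n$ starts from $\mathbf h^0\in\mathbb R^n$ and, on inputs $\mathbf x^t\in\mathbb R^d$, computes
$$\mathbf h^t=\sigma(\mathcal T\times_1\mathbf h^{t-1}\times_2\mathbf x^t+\mathbf V\mathbf h^{t-1}+\mathbf U\mathbf x^t+\mathbf b).$$
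It is a CPRNN of rank $R$ if $\mathcal T=[\![\mathbf A,\mathbf B,\mathbf C]\!]$ with $R$ columns. The second-order term is then $\mathbf C(\mathbf A^\top\mathbf h^{t-1}\odot\mathbf B^\top\mathbf x^t)$. Rank $0$ gives a first-order RNN.

We write the pre-activation of unit $k$ as $\langle\mathbf v_k(\mathbf h),\mathbf x\rangle+\beta_k(\mathbf h)$, where
$$\mathbf v_k(\mathbf h)=\sum_ih_i\mathcal T_{i:k}+\mathbf U_{k:},\qquad\beta_k(\mathbf h)=(\mathbf V\mathbf h+\mathbf b)_k.$$

Our lower bounds hold for a larger class, with unrestricted access to the past.

**Definition 2 (cell).** A *cell of type $(N,R,p)$* outputs at time $t$
$$\sum_{i=1}^Nf_i\big(\mathbf x^{<t},\mathbf S_i(\mathbf z)\mathbf x^t\big),\qquad\mathbf S_i(\mathbf z)=\mathbf U_i+\mathbf C_i\operatorname{diag}(\mathbf z)\mathbf B^\top\in\mathbb R^{p\times d}.$$
The matrices $\mathbf U_i,\mathbf C_i,\mathbf B$ are fixed. The vector $\mathbf z\in\mathbb R^R$ is any measurable function of the prefix $\mathbf x^{<t}$. The $f_i$ are any measurable $\mathbb R^n$-valued maps for which each summand is integrable in $\mathbf x^t$.

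A CPRNN with $N$ units, a polynomially bounded activation and a linear readout has type $(N,R,1)$. A MIRNN (Wu et al., 2016) has second-order term $\boldsymbol\alpha\odot\mathbf V\mathbf h\odot\mathbf U\mathbf x$. Its $i$th unit sees the current input only through $(\mathbf U\mathbf x)_i$, so it has type $(N,0,1)$. A standard LSTM has type $(N,0,4)$.

**Inputs.** Fix once and for all a symmetric law on $\mathbb R$ with variance at most $1$, finite moments of all orders, and a compactly supported characteristic function. For example, normalize and rescale the density $\psi^2$, where $\hat\psi$ is real, even, smooth and compactly supported. Let $\mu$ be the law of $\mathbf g+\boldsymbol\nu$, where $\mathbf g\sim\mathcal N(0,\mathbf I_d)$ and $\boldsymbol\nu$ is independent noise with i.i.d. coordinates of this law. The noise variance may be any small constant. The law $\mu$ has a positive bounded density, and its characteristic function vanishes outside a ball of radius $C\sqrt d$.

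## 3. Theoretical results

Networks of different hidden sizes are compared through a linear readout, as in Lizaire et al. (2024). The activation of the approximating CPRNN is fixed to be either ReLU or $\tanh$. All theorems hold for both choices.

**Definition 3.** Fix a target 2RNN and a random input sequence $\mathbf x^1,\dots,\mathbf x^L$. The *error* of a model with outputs $\mathbf y^t$ is $\max_{t\in[L]}\mathbb E\|\mathbf y^t-\mathbf h^t\|$. Let $N(R,\varepsilon)$ be the least hidden size of a rank-$R$ CPRNN with linear readout and error at most $\varepsilon$. Let $\underline e(R)$ and $\overline e(R)$ be the lower and upper limits of
$$\frac{\log N(R,\varepsilon)}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

### 3.1 Approximation by CPRNNs: rank divides the exponent

**Theorem 1.** *Consider any 2RNN with a Lipschitz activation, any $L$, and any input law with finite moments of all orders.*

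- *If $R\ge d$, then $\overline e(R)\le1+n/\lfloor R/d\rfloor$.*
- *If every slice $\mathcal T_{::k}$ has rank at most $s$, then $\overline e(R)\le C(1+s)$ for all $R\ge0$.*

**Sketch of proof.** The second point is a routine use of shallow approximation. For the first, let $m=\lfloor R/d\rfloor$ and quantize each state coordinate to $K\approx1/\varepsilon$ levels. Tabulating $\mathbf v_k(\mathbf h)$ for every state would take $K^n$ units. We instead let the CP term supply part of $\mathbf v_k(\mathbf h)$ and tabulate the remainder. The same $dm$ rank-one terms must leave only about $K^{n/m}$ possible remainders, for all $n$ outputs at once. The following lemma achieves this.

**Lemma 1 (alignment).** *For all $n,m\ge1$ and $\kappa>0$ there is a constant $\Gamma$ with the following property. For every $K\ge2$ there are vectors $\mathbf c_1,\dots,\mathbf c_n\in\mathbb R^m$ and maps $Z_1,\dots,Z_n:\{0,\dots,K-1\}\to\mathbb R^m$ such that, for each $k\in[n]$, the vector*
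$$\mathbf r_k(u)=\big(\delta_{jk}\,u-\langle\mathbf c_k,Z_j(u)\rangle\big)_{j\in[n]}$$
*takes at most $\Gamma K^{1/m+\kappa}$ values as $u$ varies.*

To prove it, we read the digits of $u$ as the coefficients of $m$ polynomials and let the $Z_j$ be derivatives of these polynomials. By the Leibniz rule, $\mathbf r_k(u)$ is determined by a single polynomial, which has about $m$ times fewer coefficients. Complete proofs are in the appendix.

### 3.2 Approximation by CPRNNs: from function space back to tensor space

A lower bound requires that the target's state explores all directions and that its units are not saturated.

**Definition 4.** Let $M\ge\max\{2,n,d,\|\mathcal T\|,\|\mathbf U\|\}$. A ReLU target and an input law are *$M$-regular* if the following holds for some $t\le L$. The input $\mathbf x^t$ has law $\mu$ and is independent of the prefix. Moreover, there is an event $E$ determined by the prefix, with $\mathbb P(E)\ge1/M$, such that $\mathbf h=\mathbf h^{t-1}$ satisfies:

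- on $E$, $\|\mathbf h\|\le M$ and $\beta_k(\mathbf h)^2\le\|\mathbf v_k(\mathbf h)\|^2\log M$ for all $k$;
- $\mathbb P(E\cap\{\|\Pi\mathbf h\|\le\eta\})\le(M\eta)^j$ for every $\eta>0$ and every orthogonal projection $\Pi$ of rank $j$.

This condition is verified in all the applications below.

**Theorem 2.** *Suppose a cell of type $(N,R,p)$ approximates an $M$-regular target with error at most $\varepsilon\in(0,1]$. Then for every nonempty $Q\subseteq[n]$ and every $j\ge1$,*
$$N\ \ge\ \left(\frac{\sqrt\varepsilon}{M^C}\right)^{p}\left(\frac{\Delta(Q,R,j+1)}{M^C\sqrt\varepsilon}\right)^{j/|Q|}.$$

**Sketch of proof.** Given the prefix, target unit $k$ has a kink with normal $\mathbf v_k(\mathbf h)$. A Fourier argument shows that some unit of the cell must look almost exactly in this direction. Which unit does so may depend arbitrarily on the past, but there are only $N^{|Q|}$ choices for the outputs in $Q$.

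Once we fix the most frequent choice and discretize the scalings, the normals lie near a fixed space spanned by $R$ rank-one matrices and one other matrix. The nonlinear function $\mathbf z$ has now disappeared. The normals are affine in $\mathbf h$, so they can be near this space so often only if they nearly lie in it along most directions of $\mathbf h$. This makes $\Delta$ small.

### 3.3 The exchange rate between rank and hidden size

From now on $d=n$. For $\rho\in\{1,2,\dots\}\cup\{\infty\}$ put
$$\chi=\min\Big\{\rho,\ \frac{n^2}{n+R}\Big\}.$$

**Theorem 3.** *Let $L\ge2$, let the inputs be i.i.d. with law $\mu$, and let the target use ReLU.*

- *For Lebesgue-almost every 2RNN and every $R\ge0$,*
$$c\,\frac{n^2}{n+R}-1\ \le\ \underline e(R)\ \le\ \overline e(R)\ \le\ C\Big(1+\frac{n^2}{n+R}\Big).$$
- *Let $0<\gamma\le1/2$. For Lebesgue-almost every CPRNN of rank $\rho$ and every $R\le(1-\gamma)\rho$,*
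$$c_\gamma\chi-1\ \le\ \underline e(R)\ \le\ \overline e(R)\ \le\ C(1+\chi).$$

For instance, take a generic CPRNN with $n$ units and rank $n^{3/2}$. Giving up one percent of the rank raises the required hidden size to $(1/\varepsilon)^{\Theta(\sqrt n)}$.

For a bound at finite accuracy, we use the *two-step task* of a tensor $\mathcal T$. This is the ReLU target with $\mathbf U=\mathbf I$ and $\mathbf V,\mathbf b,\mathbf h^0$ all zero, with $L=2$, $\mathbf x^1$ uniform on $[0,1]^n$, and $\mathbf x^2\sim\mu$ independent of $\mathbf x^1$.

**Theorem 4.** *Let $n\ge2$, $0<\gamma\le1/2$ and $R\le(1-\gamma)\rho$, where $\rho\le n^2$ or $\rho=\infty$. With probability at least $1-1/n$, a Gaussian tensor of rank $\rho$ has the following property. For every $\varepsilon\le n^{-C_\gamma}$, every cell of type $(N,R,p)$ with error at most $\varepsilon$ on its two-step task satisfies*
$$N\ge(1/\varepsilon)^{c_\gamma\chi-p}.$$

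**Sketch of proof.** Consider a 2RNN target. About $1+R/n$ slices of its tensor already have more degrees of freedom than $\mathcal S(R,j+1)$, even when $j$ is a small multiple of $n$. Theorem 2 then applies with $j/|Q|$ of order $n^2/(n+R)$. For a CPRNN target, we condition on a few rows of the factors to expose almost all of its degrees of freedom as independent Gaussians.

**Explicit bounds.** The constant $\Gamma$ in our proof of Lemma 1 is doubly exponential in $mn$. Theorem 1 therefore identifies the rate as $\varepsilon\to0$, and is not a practical construction. At inverse-polynomial accuracy we prove only the lower bound.

### 3.4 Comparison with RNNs, MIRNNs, LSTMs and 2RNNs

A CPRNN realizes any RNN, MIRNN or 2RNN exactly with a constant-factor increase in parameters. It suffices to take rank $0$, $n$ or $n\min\{n,d\}$, respectively (see Lizaire et al., 2024). Each converse fails, even approximately.

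**Corollary 5.** *For all large $n$ there is a CPRNN with $P=\Theta(n^2)$ parameters such that reaching error $\varepsilon=n^{-C}$ on its two-step task requires:*

- *$P^{\Omega(\sqrt P)}$ hidden units for an RNN, a MIRNN or an LSTM;*
- *$\Omega(P^{3/2})$ parameters for a 2RNN with a dense tensor.*

A MIRNN with $N$ units is formally a CPRNN of rank $N$. For approximation, it is nevertheless subject to the same lower bounds as rank $0$.

## 4. Conclusion

Hidden size can compensate for missing rank at an exponential price. For generic second-order networks and ranks up to a small multiple of $n^2$, that price is given by $(n+R)\log N\asymp n^2\log(1/\varepsilon)$.

The lower bounds concern ReLU targets, continuous inputs, and one recurrent layer read out linearly without delay. They do not cover deep networks or say anything about training. It remains open whether the product law is already the truth at inverse-polynomial accuracy, or whether a typical 2RNN then requires $e^{\Omega(n)}$ units for all $R\le cn^2$.

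## A. Proofs

Two standard tools, Lemmas 4 and 5, are proved in Section A.5.

### A.1 Proof of Theorem 1

By Lemma 4, it suffices to build CPRNNs with activation $\mathbf 1[a>0]$ and an affine readout. In this proof, multiplicative constants in $O(\cdot)$ may depend on everything except $\varepsilon$, and $\varepsilon$ is small.

**Stability.** Fix $\kappa>0$, and put $Y=\varepsilon^{-\kappa(L+1)}$ and $\eta=\varepsilon/Y$. Let $G$ be the event that all inputs have norm at most $\varepsilon^{-\kappa}$. On $G$, each update is $O(\varepsilon^{-\kappa})$-Lipschitz in the state. By induction, all states and pre-activations on $G$ are $O(\varepsilon^{-\kappa L})=o(Y)$.

Consider a perturbed recurrence $\hat{\mathbf h}^t$ with three properties:

- it starts within $O(\eta)$ of $\mathbf h^0$;
- on $G$, it performs each update with error $O(\eta)$ as long as $\|\hat{\mathbf h}^{t-1}-\mathbf h^{t-1}\|\le1$;
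- it is always bounded by a fixed power of $1/\varepsilon$.

On $G$, induction gives $\|\hat{\mathbf h}^t-\mathbf h^t\|=O(\eta\varepsilon^{-\kappa L})=o(\varepsilon)$. The probability of $G^c$ decays faster than any power of $\varepsilon$, and $\mathbf h^t$ has a finite second moment. Cauchy–Schwarz then gives
$$\mathbb E\|\hat{\mathbf h}^t-\mathbf h^t\|=o(\varepsilon)\qquad(t\le L).\tag{1}$$

**Quantization (first bullet point).** Let $m=\lfloor R/d\rfloor$. Replace $\sigma$ by a left-continuous step function that is within $O(\eta)$ of $\sigma$ on $[-Y,Y]$. Let its jumps be at $t_1<\dots<t_J$, and let its values lie in a grid $\{\eta(u-u_*):0\le u<K\}$, to which we also round $\mathbf h^0$. We can take $J,K=O(Y/\eta)$. The resulting recurrence satisfies (1). We write its state as $\hat h_i=\eta(u_i-u_*)$.

**Splitting the normals.** Apply Lemma 1. For $a\in[d]$ define
$$\mathbf z_a=\eta\sum_{i,j\in[n]}\mathcal T_{iaj}\,Z_j(u_i)\in\mathbb R^m.$$
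By the definition of $\mathbf r_k$,
$$\langle\mathbf c_k,\mathbf z_a\rangle=\eta\sum_i\mathcal T_{iak}u_i-\eta\sum_{i,j}\mathcal T_{iaj}\,\mathbf r_k(u_i)_j.$$
Call $s=(\mathbf r_k(u_1),\dots,\mathbf r_k(u_n))$ the *$k$-address* of the state. There are at most $(\Gamma K^{1/m+\kappa})^n$ possible $k$-addresses. The last display gives
$$\mathbf v_k(\hat{\mathbf h})_a=\langle\mathbf c_k,\mathbf z_a\rangle+(\mathbf p_{k,s})_a,\tag{2}$$
where
$$(\mathbf p_{k,s})_a=U_{ka}-\eta u_*\sum_i\mathcal T_{iak}+\eta\sum_{i,j}\mathcal T_{iaj}(s_i)_j$$
depends only on $k$ and $s$.

**The network.** Fix a bound $H$ on the input norms. Choose $t_0<t_1$ below every pre-activation of the quantized network on such inputs. For each $k\in[n]$, each $k$-address $s$ and each $0\le\ell\le J$, create a threshold unit $g_{k,s,\ell}$ with pre-activation
$$\sum_{a=1}^d\sum_{l=1}^mc_{kl}\,z_{al}\,x_a+\langle\mathbf p_{k,s},\mathbf x\rangle+\beta_k(\hat{\mathbf h})-t_\ell-\Omega\sum_{i=1}^n\mathbf 1[\mathbf r_k(u_i)\ne s_i].\tag{3}$$
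For large $\Omega$, the unit is off whenever $s$ is not the current $k$-address. When $s$ is the current address, (2) shows that (3) equals $\hat a_k-t_\ell$, where $\hat a_k$ is the quantized network's pre-activation. Hence
$$\sum_sg_{k,s,\ell}=\mathbf 1[\hat a_k>t_\ell].$$

Every function of the updated coordinate $u_k$ is thus a fixed linear function of the units. To make this true at time $0$ as well, initialize these units at $0$ and add one unit that equals $1$ at time $0$ and $0$ afterwards.

Now $z_{al}$, $\beta_k(\hat{\mathbf h})$ and the last sum in (3) are all sums of functions of single coordinates $u_i$. They are therefore linear in the previous values of the units. So the double sum in (3) is a CP term with $dm\le R$ components, indexed by $(a,l)$, and the rest of (3) is first-order. By induction on time, this CPRNN reproduces $\hat{\mathbf h}^t$ exactly, through a linear readout, whenever the inputs are bounded by $H$.

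Neither the readout nor the number of units depends on $H$, and the units are binary. Letting $H\to\infty$ makes the additional expected error arbitrarily small. The hidden size is at most
$$1+n(J+1)(\Gamma K^{1/m+\kappa})^n=O\big(\varepsilon^{-(1+2\kappa(L+1))(1+n/m+n\kappa)}\big).$$
Since $\kappa$ is arbitrary, $\overline e(R)\le1+n/m$.

**Low-rank slices (second bullet point).** Take $\kappa=1/(L+1)$, so that $Y=1/\varepsilon$ and $\eta=\varepsilon^2$. Each $h^t_k$ has the form
$$F(\boldsymbol\alpha)=\sigma\Big(\alpha_0+\sum_{j\le s}\alpha_j\alpha_{s+j}\Big),$$
where $\boldsymbol\alpha\in\mathbb R^{2s+1}$ is affine in $(\mathbf h^{t-1},\mathbf x^t)$. On $[-Y,Y]^{2s+1}$, the function $F$ is $O(Y)$-Lipschitz and of size $O(Y^2)$.

Extend $F$ periodically by reflection. Its Fejér mean of order $D=\lceil\varepsilon^{-5}\rceil$ has error $O(Y^2D^{-1}\log D)=O(\eta)$. This mean is a sum of $O(D^{2s+1})$ sinusoids of linear forms, each with amplitude $O(Y^2)$ and $O(D)$ oscillations on the box. Approximate each one within $\eta D^{-2s-1}$ by a step function.

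This gives an affine combination of $O(\varepsilon^{-C(1+s)})$ threshold units. It is within $O(\eta)$ of $F$ on the box and is bounded everywhere by a power of $1/\varepsilon$. Use one copy for each $k$ and feed the outputs back, initializing as above. The result is a first-order network that satisfies (1). ∎

#### A.1.1 Proof of Lemma 1

Fix an integer $D\ge\max\{2,1/\kappa\}$. Put $S=D^{mn}$ and $\xi=\lceil K^{1/(mS)}\rceil$. Introduce $mn$ indeterminates, grouped into vectors $\mathbf X_k=(X_{k1},\dots,X_{km})$ for $k\in[n]$. Let $\mathcal M$ be the set of the $S$ monomials of degree less than $D$ in each indeterminate. Define
$$c_{kl}=\xi^{D^{(k-1)m+l-1}},\qquad\mathbf w=(1,\xi^S,\dots,\xi^{(m-1)S}).$$

At $\mathbf X=\mathbf c$, the monomials of $\mathcal M$ take the values $1,\xi,\dots,\xi^{S-1}$, once each. By expansion in base $\xi$, every integer $0\le u<K\le\xi^{mS}$ can be written as
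$$u=\langle\mathbf w,\mathbf P_u(\mathbf c)\rangle,$$
where $\mathbf P_u$ is a vector of $m$ polynomials supported on $\mathcal M$ with coefficients in $\{0,\dots,\xi-1\}$.

Let $\partial_j=\sum_lw_l\,\partial/\partial X_{jl}$, so that $\partial_j\mathbf X_k=\delta_{jk}\mathbf w$. Set
$$Z_j(u)=-(\partial_j\mathbf P_u)(\mathbf c).$$
The Leibniz rule gives
$$\partial_j\langle\mathbf X_k,\mathbf P_u\rangle=\delta_{jk}\langle\mathbf w,\mathbf P_u\rangle+\langle\mathbf X_k,\partial_j\mathbf P_u\rangle.$$
At $\mathbf X=\mathbf c$, the right side equals $\mathbf r_k(u)_j$. Thus the whole vector $\mathbf r_k(u)$ is determined by the single polynomial $\langle\mathbf X_k,\mathbf P_u\rangle$.

Each monomial of this polynomial either lies in $\mathcal M$, or has degree $D$ in one of $X_{k1},\dots,X_{km}$ and degree less than $D$ in all other indeterminates. There are at most $S(1+m/D)$ such monomials. Each coefficient is a sum of at most $m$ digits, so it takes at most $m\xi$ values. Since $\xi\le2K^{1/(mS)}$, the number of possible polynomials is at most
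$$(m\xi)^{S(1+m/D)}\le(2m)^{S(1+m/D)}K^{1/m+1/D}.\qquad∎$$

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $\mathbf x\sim\mu$, $M\ge\max\{2,d\}$ and $\beta^2\le\|\mathbf v\|^2\log M$. Let $F(\mathbf x)=\sum_if_i(\mathbf S_i\mathbf x)$ be a finite sum of integrable real functions. Then*
$$\min_i\operatorname{dist}(\mathbf v,\operatorname{rowspace}\mathbf S_i)^2\le M^C\|\mathbf v\|\;\mathbb E\big|F(\mathbf x)-\operatorname{ReLU}(\langle\mathbf v,\mathbf x\rangle+\beta)\big|.$$

*Proof.* By homogeneity, assume $\|\mathbf v\|=1$. Let $\theta\le1$ be the least of the distances, and assume $\theta>0$. Put $\tau=M^{C_1}/\theta$ for a large absolute constant $C_1$.

Project the complex measure $e^{\mathrm i\tau\langle\mathbf v,\mathbf x\rangle}\mu(d\mathbf x)$ orthogonally onto the row space of $\mathbf S_i$. At a point $\mathbf y$ of that space, the Fourier transform of the projected measure is $\hat\mu(\tau\mathbf v+\mathbf y)$. This vanishes, because $\|\tau\mathbf v+\mathbf y\|\ge\tau\theta=M^{C_1}$. The projected measure is therefore zero, and
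$$\mathbb E\big[F(\mathbf x)e^{\mathrm i\tau\langle\mathbf v,\mathbf x\rangle}\big]=0.$$

Let $\omega$ be the density of $\langle\mathbf v,\mathbf x\rangle$. It is the standard normal density convolved with a centered law of variance at most $1$. Hence $\sup|\omega'|$, $\int|\omega''|$ and $\int(1+|s|)|\omega'''(s)|\,ds$ are bounded by absolute constants. Jensen's inequality gives
$$\omega(-\beta)\ge(2\pi)^{-1/2}e^{-(\beta^2+1)/2}\ge cM^{-1/2}.$$
Integrating by parts three times, we find that the expected error is at least
$$\Big|\int_{-\beta}^\infty(s+\beta)\,\omega(s)e^{\mathrm i\tau s}ds\Big|\ge\frac{\omega(-\beta)}{\tau^2}-\frac{C(1+|\beta|)}{\tau^3}\ge\frac{\omega(-\beta)}{2\tau^2}\ge\frac{\theta^2}{M^C}.$$
The second inequality holds once $C_1$ is large enough. ∎

We now prove the theorem. Put $q=|Q|$ and $\Delta=\Delta(Q,R,j+1)$. We may assume $\Delta>0$, so that $j<n$.

**Matching the normals.** By Markov's inequality, the error conditional on the prefix is at most $2M\varepsilon$ on an event $E'\subseteq E$ of probability at least $1/(2M)$. Let
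$$\mathbf Y(\mathbf h)=\mathcal T_Q\times_1\mathbf h+\mathbf U_{Q:}^\top\in\mathbb R^{d\times q}.$$
Its columns are the $\mathbf v_k(\mathbf h)$ with $k\in Q$, and its norm on $E$ is at most $M^2+M$.

On $E'$, Lemma 2 provides indices $\iota=(i_k)_{k\in Q}$ and coefficients $\boldsymbol\lambda=(\boldsymbol\lambda_k)_{k\in Q}\in\mathbb R^{pq}$ with
$$\|\mathbf v_k(\mathbf h)-\mathbf S_{i_k}(\mathbf z)^\top\boldsymbol\lambda_k\|\le M^C\sqrt\varepsilon\qquad(k\in Q).$$
The matrix with columns $\mathbf S_{i_k}(\mathbf z)^\top\boldsymbol\lambda_k$ equals $\mathbf G_0+\sum_{r=1}^Rz_r\mathbf G_r$. Here $\mathbf G_0$ has columns $\mathbf U_{i_k}^\top\boldsymbol\lambda_k$, and
$$\mathbf G_r=\mathbf b_r\circ\big((\mathbf C_{i_k}^\top\boldsymbol\lambda_k)_r\big)_{k\in Q}$$
has rank at most one. These matrices depend only on $(\iota,\boldsymbol\lambda)$ and are linear in $\boldsymbol\lambda$. Thus $\mathbf Y(\mathbf h)$ is within $M^C\sqrt\varepsilon$ of $\mathcal L_{\iota,\boldsymbol\lambda}=\operatorname{span}(\mathbf G_0,\dots,\mathbf G_R)$.

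**Reducing to finitely many spaces.** Fix $\iota$. Let $\mathbf G(\boldsymbol\lambda)$ have the vectorized $\mathbf G_0,\dots,\mathbf G_R$ as columns, and put
$$F(\boldsymbol\lambda)=\big(\mathbf I+\mathbf G(\boldsymbol\lambda)\mathbf G(\boldsymbol\lambda)^\top\big)^{-1}.$$
The entries of $F$ are ratios of polynomials of degree at most $2dq$ with a common positive denominator, and $\|F\|\le\sqrt{dq}$. By Lemma 5, the closure of the image of $F$ is covered by at most $(M^C/\sqrt\varepsilon)^{pq}$ sets of diameter at most $\sqrt\varepsilon$.

This closure contains the orthogonal projection onto $\mathcal L_{\iota,\boldsymbol\lambda}^\perp$, which is $\lim_{a\to\infty}F(a\boldsymbol\lambda)$. From each set that contains such a projection, choose one. Doing so for all $\iota$ gives at most $N^q(M^C/\sqrt\varepsilon)^{pq}$ spaces, and on $E'$ the matrix $\mathbf Y(\mathbf h)$ is within $M^C\sqrt\varepsilon$ of one of them. By a union bound, one fixed space $\mathcal L=\mathcal L_{\iota,\boldsymbol\lambda}$ satisfies
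$$\mathbb P\big(E\cap\{\operatorname{dist}(\mathbf Y(\mathbf h),\mathcal L)\le M^C\sqrt\varepsilon\}\big)\ge\frac1{2MN^q}\Big(\frac{\sqrt\varepsilon}{M^C}\Big)^{pq}.\tag{4}$$

**Extracting a decomposition.** Let $\mathcal L'=\mathcal L+\mathbb R\,\mathbf U_{Q:}^\top$. Split $\mathcal T_Q\times_1\mathbf h=\Psi\mathbf h+\Phi\mathbf h$ into its components in $\mathcal L'$ and $\mathcal L'^\perp$. The space $\mathcal L'$ is spanned by $R$ matrices of rank at most one and two other matrices. So the linear map $\Psi$, viewed as a tensor, lies in $\mathcal S(R,2)$.

Let $s_j$ be the $j$th largest singular value of $\Phi$. Adding the first $j-1$ singular components of $\Phi$ to $\Psi$ gives an element of $\mathcal S(R,j+1)$ within $\sqrt n\,s_j$ of $\mathcal T_Q$. Hence $s_j\ge\Delta/\sqrt n$.

Let $\Pi$ project onto the first $j$ right singular vectors of $\Phi$. Then
$$\frac{\Delta}{\sqrt n}\|\Pi\mathbf h\|\le\|\Phi\mathbf h\|\le\operatorname{dist}(\mathbf Y(\mathbf h),\mathcal L).$$
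By regularity, the left side of (4) is at most $(M^C\sqrt\varepsilon/\Delta)^j$. Rearranging and taking $q$th roots proves the theorem. ∎

### A.3 Proofs of Theorems 3 and 4

**Lemma 3.** *Let $0<\gamma\le1/2$, $\theta=\gamma/9$, $R\le(1-\gamma)\rho$ and $\chi\ge8/\theta^3$. There are a set $Q$ and an integer $j\ge1$ with $j/|Q|\ge\theta^3\chi/16$ for which the following holds. Let $M\ge n$, and also $M\ge\rho$ if $\rho$ is finite. Then with probability at least $1-1/M$, a Gaussian tensor of rank $\rho$ satisfies*
$$\|\mathcal T\|\le M^3\quad\text{and}\quad\Delta(Q,R,j+1)\ge M^{-C/\gamma}.$$

*Proof.* **Parameters.** Put
$$n'=\lceil\theta n\rceil,\quad\rho'=\max\Big\{\Big\lceil\frac R{1-\gamma}\Big\rceil,\min\{\rho,n\}\Big\},\quad q=\Big\lceil\frac{\rho'}{n'}\Big\rceil,\quad j=\Big\lfloor\frac{\theta\rho'}q\Big\rfloor,$$
and $Q=[q]$. We have $\rho'\le\rho$ and $\chi\le\rho'\le2(n+R)\le2n^2/\chi$. Since $n\ge\chi\ge8/\theta^3$, it follows that $n'\le2\theta n$ and $q\le1+\rho'/(\theta n)\le\theta n$. Also,
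$$\frac{\theta\rho'}{q^2}\ge\frac\theta4\min\Big\{\rho',\frac{\theta^2n^2}{\rho'}\Big\}\ge\frac{\theta^3\chi}8\ge1.$$
So $j\ge1$ and $j/q\ge\theta^3\chi/16$.

The set $\mathcal S(R,j+1)$ is the image of a polynomial map of degree at most $3$ in
$$\ell=R(2n+q)+(j+1)(n+nq)\le(2-2\gamma+5\theta)n\rho'$$
variables. Put $\ell_0=2(n-n')\rho'\ge(2-4\theta)n\rho'$. Then $\ell_0-\ell\ge\gamma n\rho'\ge\gamma\ell_0/2$.

**Anti-concentration.** Suppose first that $\rho$ is finite. Condition on the rank-one terms of index greater than $\rho'$, on $\mathbf C$, and on the first $n'$ rows of $\mathbf A$ and $\mathbf B$. Let $\mathbf a'_r,\mathbf b'_r$ be the columns restricted to those rows, and let $\mathbf c'_r$ be $\mathbf c_r$ restricted to $Q$.

For $i>n'$, the block $\mathcal T_{i,[n'],Q}$ is a constant plus $\sum_{r\le\rho'}A_{ir}\,\mathbf b'_r\circ\mathbf c'_r$. For $a>n'$, the block $\mathcal T_{[n'],a,Q}$ is a constant plus $\sum_{r\le\rho'}B_{ar}\,\mathbf a'_r\circ\mathbf c'_r$. These $2(n-n')$ blocks are disjoint, and they are conditionally independent Gaussians.

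We bound their covariances from below. Since $\rho'\le n'q$, for each $r\le\rho'$ there is a matrix $\mathbf W$ of norm $1$ that is orthogonal to all $\mathbf b'_s\circ\mathbf c'_s$ with $s<r$ and depends only on them. The distance from $\mathbf b'_r\circ\mathbf c'_r$ to their span is at least
$$|\langle\mathbf b'_r,\mathbf W\mathbf c'_r\rangle|=|g|\,\|\mathbf W\mathbf c'_r\|\ge|g|\,|g'|/\sqrt q,$$
where $g,g'$ are standard normal. The last step uses that the largest singular value of $\mathbf W$ is at least $1/\sqrt q$. This distance is at least $M^{-11}$ except with probability $2M^{-5}$. The same holds for the $\mathbf a'_r\circ\mathbf c'_r$.

Outside an event of probability $4M^{-4}\le1/(3M)$, both Gram determinants are therefore at least $M^{-22\rho'}$. In that case an orthogonal projection of $\mathcal T_Q$ of dimension $\ell_0$ has conditional density at most $M^{11\ell_0}$. Every fixed ball of radius $2\eta$ then has conditional probability at most $(4M^{11}\eta)^{\ell_0}$. For $\rho=\infty$ this bound is immediate, since the blocks contain at least $\ell_0$ entries.

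**Union bound.** Since $\mathbb E\|\mathcal T\|^2\le M^4$, we have $\|\mathcal T\|\le M^3$ except with probability $M^{-2}\le1/(3M)$. Suppose this bound holds and $\Delta(Q,R,j+1)<\eta\le1$. Then $\mathcal T_Q$ is within $\eta$ of a point of $\mathcal S(R,j+1)$ of norm at most $2M^3$. By Lemma 5, it lies in one of at most $(M^C/\eta)^\ell$ fixed balls of radius $2\eta$. Their total conditional probability is at most
$$(M^C/\eta)^\ell(4M^{11}\eta)^{\ell_0}\le(M^{C'}\eta^{\gamma/2})^{\ell_0}.$$
This is at most $1/(3M)$ for $\eta=M^{-C''/\gamma}$, with $C'$ and $C''$ absolute constants. ∎

**Proof of Theorem 3.** The first bullet point is the case $\rho=\infty$, $\gamma=1/2$.

*Upper bound.* The slices have rank at most $\min\{\rho,n\}$, so $\overline e(R)\le C(1+\min\{\rho,n\})$. If $R<n$, then $n\le2n^2/(n+R)$ and we are done. If $R\ge n$, Theorem 1 also gives $\overline e(R)\le1+n/\lfloor R/n\rfloor\le1+3n^2/(n+R)$.

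*Regularity.* For almost all weights, the matrix with rows $\mathbf v_k(\mathbf h^0)$ is invertible and $\mathbf U$ has no zero row. Then $\mathbf h^1$ has a positive bounded density on the open positive orthant. The zero set of each affine map $\mathbf v_k$ is empty or a proper affine subspace. Choose a closed ball in the open orthant that avoids all these sets, and let $E$ be the event that $\mathbf h^1$ lies in it. By compactness and the density bound, Definition 4 holds with $t=2$ and some finite $M$.

*Lower bound.* If $\chi<8/\theta^3$, the claim is trivial for small $c_\gamma$. Otherwise, letting $M\to\infty$ in Lemma 3 shows that $\Delta(Q,R,j+1)>0$ almost surely. This holds simultaneously for all admissible $R$, and Gaussian and Lebesgue measure have the same null sets. Theorem 2 with $p=1$ gives
$$\underline e(R)\ge\tfrac12\big(j/|Q|-1\big)\ge c_\gamma\chi-1.\qquad∎$$

**Proof of Theorem 4.** In the two-step task, $\beta_k=0$ and $\mathbf h^1=\mathbf x^1$. Let $\mathbf O$ be a $j\times n$ matrix with orthonormal rows. By Cauchy–Binet, one of its $j\times j$ minors has absolute value at least $n^{-j/2}$. Conditioning on the coordinates of $\mathbf x^1$ outside this minor gives
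$$\mathbb P(\|\mathbf O\mathbf x^1\|\le\eta)\le(2\sqrt n\,\eta)^j.\tag{5}$$
So the task is $M$-regular, with $E$ the whole space, whenever $M\ge\max\{2n,\|\mathcal T\|\}$.

Again we may assume $\chi\ge8/\theta^3$. Apply Lemma 3 with $M=n^2$. With probability at least $1-1/n$, the task is $n^6$-regular and $\Delta(Q,R,j+1)\ge n^{-C/\gamma}$. For $\varepsilon\le n^{-C_\gamma}$, the two bases in Theorem 2 are at least $\varepsilon$ and $\varepsilon^{-1/4}$, respectively. Thus $N\ge(1/\varepsilon)^{j/(4|Q|)-p}$. ∎

### A.4 Proof of Corollary 5

Take $\mathbf A=\mathbf B=\mathbf I_n$ and let $\mathbf C$ be the all-ones matrix. Every slice $\mathcal T_{::k}$ is the identity, so $\|\mathcal T\|=n$ and the two-step task is $2n$-regular.

For $Q=\{1\}$, the set $\mathcal S(0,n-1)$ consists of the singular matrices, so $\Delta(Q,0,n-1)=1$. For $\varepsilon=n^{-C}$ with $C$ large, Theorem 2 gives $N\ge(1/\varepsilon)^{(n-2)/4-p}$ for every cell of type $(N,0,p)$. When $p\le4$, this is $n^{\Omega(n)}=P^{\Omega(\sqrt P)}$.

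A 2RNN with fewer than $n$ units has all its outputs in a fixed hyperplane through the origin. By (5), its error at time $1$ is at least $1/(8\sqrt n)>\varepsilon$. It therefore needs at least $n$ units, and its tensor has at least $n^3$ entries. ∎

### A.5 Additional lemmas

**Lemma 4.** *Consider a CPRNN of rank $R$ with $N$ units, activation $\mathbf 1[a>0]$ and an affine readout. For any $L$ and any input law, its outputs at times $1,\dots,L$ are limits in mean of the outputs of ReLU (or $\tanh$) CPRNNs of rank $R$ with at most $2N+1$ units and a linear readout.*

*Proof.* Let $\varphi(s)$ be $\operatorname{ReLU}(s)-\operatorname{ReLU}(s-1)$ or $(1+\tanh s)/2$. Replace $\mathbf 1[a>0]$ by $\varphi(\Lambda a-\sqrt\Lambda)$.

Fix an input sequence. We show by induction on $t$ that, for large $\Lambda$, every unit is within $e^{-\sqrt\Lambda}$ of its original value. Such an error at time $t-1$ changes $\Lambda a$ by at most $1$. The argument of $\varphi$ is then at most $1-\sqrt\Lambda$ if the original pre-activation is nonpositive, and at least $\sqrt\Lambda$ if it is positive. This proves the claim. All units lie in $[0,1]$ for $t\ge1$, so dominated convergence applies.

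Each $\varphi$-unit is an affine function of at most two ReLU or $\tanh$ units. Substituting an affine function of the state into a CP term leaves a CP term of the same rank plus a first-order term. Scaling or duplicating units only scales or duplicates rows of $\mathbf C$. One constant unit supplies the bias of the readout. ∎

**Lemma 5.** *Let $F:\mathbb R^\ell\to\mathbb R^m$ have coordinates $P_a/P_0$, where all the polynomials have degree at most $D\ge1$ and $P_0>0$. For $0<\eta\le H$, the points of the image of $F$ with norm at most $H$ can be covered by at most $(70Dm^2H/\eta)^\ell$ sets of diameter at most $\eta$.*

*Proof.* We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): $s\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(8eDs/\ell)^\ell$ sign vectors in $\{-,0,+\}^s$. In particular, for any $s\ge1$ they realize at most $(8eDs)^\ell$.

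Apply this to the polynomials $P_a-tP_0$, where $t$ ranges over the multiples of $\eta/m$ in $[-H,H]$. There are at most $3m^2H/\eta$ of them. Two points with $\|F\|\le H$ and the same sign vector have values that differ by at most $\eta/m$ in each coordinate. ∎
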